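# How Far Behind? The Inherent Hardness of Hidden Stratification Is Spectral Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generative model of hidden stratification, each subclass is a vector of binary attributes, the attributes are seen through Gaussian noise, and the label is a Boolean function $h$ of the attributes. The smallest achievable worst-subclass error is called the *inherent hardness* of the task. We ask how it depends on $h$. If one attribute is misread with probability $\epsilon$, we show that the inherent hardness is $(1+o(1))\lambda\epsilon$ at low noise. Here $\lambda$ is the *spectral sensitivity* of $h$, the eigenvalue in Huang's proof of the sensitivity conjecture. Our bounds are uniform in the number of attributes. The best previous general bound was of order $s\epsilon$, where the sensitivity $s$ can be as large as $\lambda^2$, and we show that training on perfectly balanced subclasses does no better than this. Our upper bound holds whenever $s\le\epsilon^{-1+\eta}$, and the exponent $1$ is optimal. We also extend Huang's theorem to noisy inputs: among labels of degree $d$, a conjunction of $d$ attributes is essentially the easiest.

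## 1 Introduction

A classifier can be accurate on average and still fail on an unlabeled subclass. Sohoni et al. [1] study this *hidden stratification* in a model where binary attributes generate both the features and the label. They identify two causes. One is imbalance among the subclasses, which their method GEORGE addresses. The other is inherent hardness, the worst-subclass error that remains for the best classifier, which they define but do not compute. We ask: *which labels are inherently hard, and how hard are they?* Our answer has four parts.

First, in Section 3 we compute the error of empirical risk minimization (ERM) on each subclass. Equal subclass proportions are generally not the right ones. The optimal proportions are the squared entries of a Perron eigenvector.

Second, in Section 4 we describe DUEL, a classifier that rounds the features and then compares small corrections to the rounding.

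Third, in Section 5 we analyze DUEL and prove a lower bound for all classifiers. Together these identify inherent hardness with spectral sensitivity. For a fixed task with vanishing noise this is elementary (Section 6.3). The difficulty is uniformity, since we allow a typical example to have many misread attributes.

Fourth, in Section 6 we give examples and show that the ranges in our bounds are sharp. We also show that the optimum can be learned without subclass labels.

## 2 Background

### 2.1 Related Work

**Worst-Group Robustness.** Group distributionally robust optimization [2] minimizes the worst-group loss, and balancing the groups is often competitive with it [3]. Minimax classifiers are Bayes classifiers for least favorable group weights, a classical fact used for fairness in [4]. We determine the minimax value, and weights that attain it, from the label function.

**Computing from Noisy Bits.** The closest result is the pointwise noise stability lemma of Gopalan et al. [5], stated in (1) below. It bounds the inherent hardness by $O(s\epsilon)$, and we know of no better general bound. Noisy query complexity [6, 7] counts repeated readings under bit-flip noise, with lower bounds in terms of sensitivity and influence. The $\sqrt{2\log d}$ threshold for detecting one shifted Gaussian coordinate among $d$ is classical, and [8] treats structured alternatives.

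**Spectral Sensitivity.** The quantity $\lambda$ appears in Koutsoupias's formula-size bound [9] and in Huang's theorem [10]. Aaronson et al. [11] named it and related it to the quantum adversary method, whose reciprocal edge weights we borrow. Our count of essential subcubes is close in spirit to the small-block bounds of [12] and the switching lemma of [13], which also uses Hamming codes as extremal examples. To our knowledge, $\lambda$ has not previously been identified with a minimax error.

### 2.2 Problem Setup

A subclass is a vector $z\in\{\pm1\}^k$. Its label is $h(z)\in\{0,1\}$, where $h$ is nonconstant, and its features are
$$V\sim P_z=\mathcal N(\tfrac\Delta2 z,\,I_k),$$
with density $p_z$. This is the case of the model in [1] where each feature reflects its own attribute and all have separation $\Delta$. The inherent hardness is
$$H(h)=\inf_f\max_z P_z\big(f(V)\ne h(z)\big),$$
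where $f$ ranges over all randomized classifiers. Let $Q$ be the standard Gaussian upper tail. The rounding $\hat z=\operatorname{sign}(V)$ misreads each attribute with probability $\epsilon=Q(\Delta/2)$. We put $\rho=e^{-\Delta^2/8}$, so that $\epsilon\le\rho=O((1+\Delta)\epsilon)$.

Write $z^B$ for $z$ with the coordinates in $B$ flipped. An edge $\{z,z^i\}$ is *sensitive* if its endpoints have different labels. Let $A$ be the adjacency matrix of the sensitive edges. The *sensitivity* $s$ is their maximum degree, and the *spectral sensitivity* is $\lambda=\|A\|$. Thus $\sqrt s\le\lambda\le s$.

We use two published results. If $\xi$ contains each coordinate of a given set independently with probability $\delta\le1/2$, then for every $z$,
$$\Pr\big(h(z^\xi)\ne h(z)\big)\le 2s\delta.\tag{1}$$
This is [5, Lemma 15] applied to a restriction of $h$. Second, Huang's theorem [10], in the form of [11, Theorem 1], states that the degree of $h$ as a real multilinear polynomial satisfies $\deg h\le\lambda^2$.

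## 3 Does Balancing Remove Hidden Stratification?

Let $f_\pi$ be the Bayes classifier for subclass proportions $\pi$. This is the population target of ERM over an unrestricted model class.

**Proposition 1.**

(a) *Fix $k$, $h$ and $\pi>0$. As $\Delta\to\infty$, the error of $f_\pi$ on subclass $z$ is*
$$\epsilon\left(\frac{(A\sqrt\pi)(z)}{\sqrt{\pi(z)}}+o(1)\right).$$

(b) *For uniform $\pi$, the worst-subclass error of $f_\pi$ is at least $(1-o(1))s\epsilon$ as $s\epsilon\to0$, uniformly in $k$ and $h$.*

By the Collatz–Wielandt formula, the largest ratio in (a) is at least $\lambda$. It equals $\lambda$ when $\sqrt\pi$ is a Perron vector on each connected component.

**Example 3.1.** Call an image abnormal if any of $k$ findings is present. The sensitive edges form a star centered at the normal subclass, so $s=k$ and $\lambda=\sqrt k$. Balanced training gives worst-subclass error about $k\epsilon$. Giving the normal subclass $k$ times the weight of each single-finding subclass lowers it to about $\sqrt k\,\epsilon$.

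## 4 DUEL: A Classifier Built from Local Corrections

By the minimax theorem, $H(h)$ is the maximum over $\pi$ of the Bayes error under $\pi$. It therefore suffices to construct a classifier with small average error for each $\pi$.

### 4.1 Step 1: Listing Candidate Corrections

Consider the subcube $\{z^D:D\subseteq B\}$. A coordinate $i\in B$ is *active* if the subcube contains a sensitive edge in direction $i$. If all of $B$ is active, we call the subcube *essential* and say that $B$ is essential at $z$. Three facts follow from the definition:

- The empty set is essential.
- A union of sets essential at $z$ is essential at $z$.
- The active coordinates of a subcube through $z$ form an essential set at $z$, and they determine $h$ on that subcube.

Fix an integer $J\ge1$. The *candidates* are the sets $B$ essential at $\hat z$ with $|B|\le J$. Candidate $B$ carries the label $h(\hat z^B)$.

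### 4.2 Step 2: Comparing Candidates

Let $\nu$ be the law of $\hat z$ when the subclass is drawn from $\pi$, and put $\sigma(x)=\nu(x)p_x(V)$. For candidates $B,B'$ with different labels, define
$$S(B,B')=\max\big\{\sigma(\hat z^{B\cup F}):F\subseteq B',\ h(\hat z^{B\cup F})=h(\hat z^B)\big\}.$$
We say that $B$ *beats* $B'$ if $S(B,B')>S(B',B)$. DUEL outputs the label of a candidate that beats every candidate of the other label. If there is no such candidate, it outputs an arbitrary label.

## 5 Analysis of Inherent Hardness

We outline the argument here and give full proofs in Appendix A. Each additional attribute involved in a confusion costs a factor $\rho$ in probability. The first lemma shows that it gains only a factor of order $s$ in operator norm.

**Lemma 1.** *For each $j\ge1$ there is a constant $C_j$, depending only on $j$, with the following properties.*

(a) *For every $z$ and every $D$ with $|D|\le j$, at most $C_js^{j-|D|}$ sets of size $j$ are essential at $z$ and contain $D$.*

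(b) *Let $M_j(x,y)$ count the essential $j$-dimensional subcubes containing $x$ and $y$ if $h(x)\ne h(y)$, and let it be zero otherwise. Then $M_1=A$ and $\|M_j\|\le C_j\lambda s^{j-1}$.*

Next, some small correction almost always restores the true label, however many attributes are misread.

**Lemma 2.** *Suppose $s\epsilon\le1$. Fix $z$, and let $E$ be the set of misread coordinates. Except with probability $O_J((s\epsilon)^{J+1})$, there is a candidate $B^*\subseteq E$ such that*
$$h(\hat z^{B^*\cup F})=h(z)\quad\text{for all }F\subseteq E\text{ with }|F|\le J.\tag{2}$$

For the lower bound, an *edge test* decides between the endpoints of a sensitive edge $\{z,z^i\}$ using only $V_i$. Given one test per sensitive edge, the *load* of $z$ is the sum of the errors under $P_z$ of the tests at $z$.

**Lemma 3.** *A classifier with worst-subclass error $R<1/8$ yields edge tests whose loads are all at most $R/(1-\sqrt{8R})$.*

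These lemmas give our main result.

**Theorem 1.**

(a) *For all $k$, $h$ and $\Delta$,*
$$H(h)\ \ge\ \big(1-\sqrt{8/\Delta}\big)\,\lambda\epsilon\,\exp\!\big(-2(\log\lambda)^2/\Delta^2\big).$$

(b) *Fix $\eta>0$. As $\Delta\to\infty$, uniformly over $k$ and all $h$ with $s\le\epsilon^{-1+\eta}$,*
$$H(h)\le(1+o(1))\,\lambda\epsilon.$$

*In particular, $H(h)=(1+o(1))\lambda\epsilon$ whenever $\Delta\to\infty$ and $\log\lambda=o(\Delta)$.*

By Proposition 1(b), balanced ERM is suboptimal by a factor of at least $(1-o(1))s/\lambda$ throughout the range in (b). The improvement requires the magnitudes of the features: any classifier that sees only $\hat z$ also has worst-subclass error at least $(1-o(1))s\epsilon$ (Appendix A.5).

The lower-bound argument applies at finite noise as well.

**Theorem 2.** *Let $d=\deg h$, and let $\Delta>0$ be arbitrary.*

(a) *If $H(h)<1/8$, then $H(\mathrm{AND}_d)\le H(h)\big/\big(1-\sqrt{8H(h)}\big)$.*

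(b) *If $H(h)\le\frac12-\gamma$ with $\gamma>0$, then*
$$\Delta\ \ge\ 2\sqrt{\log\lambda}-C_\gamma\ \ge\ \sqrt{2\log d}-C_\gamma,$$
*where $C_\gamma$ depends only on $\gamma$. For $\mathrm{AND}_d$, separation $\sqrt{2\log d}+O_\gamma(1)$ suffices.*

The proof uses Huang's inequality, and part (a) reduces to that inequality as $\Delta\to\infty$.

## 6 Consequences

### 6.1 Examples and Sharpness

The table gives the low-noise worst-subclass error in units of $\epsilon$.

| Label | Balanced ERM ($s$) | Optimum ($\lambda$) |
|---|---|---|
| Parity of $k$ attributes | $k$ | $k$ |
| At least $t$ of $k$ attributes | $\max(t,k-t+1)$ | $\sqrt{t(k-t+1)}$ |
| Read-once AND/OR formula on $k$ attributes | between $\sqrt k$ and $k$ | $\sqrt k$ |

In the first two rows, the sensitive edges form a biregular graph. In the last, $k=\deg h\le\lambda^2$, and $\lambda^2$ is at most the number of leaves of any AND/OR/NOT formula for $h$ [9]. So all read-once formulas on $k$ attributes are equally hard to first order, whatever their shape.

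**Proposition 2.** *Both ranges in Theorem 1 are sharp.*

(a) *For conjunctions with $\Delta\to\infty$ and $(\log\lambda)/\Delta\to c<\infty$, we have $H/(\lambda\epsilon)\to e^{-2c^2}$.*

(b) *There are labels with $s=O(\epsilon^{-1}\log\epsilon^{-1})$ and $\lambda\epsilon\to0$ for which $H\to1/2$.*

### 6.2 Reaching the Optimum Without Subclass Labels

Theorem 2 forces any task that can be solved robustly to have low degree. A standard attribute-noise argument, as in [14], then learns it.

**Corollary 1.** *Fix known $\Delta,\beta,\gamma>0$, and suppose $H(h)\le\frac12-\gamma$. Suppose also that each attribute takes each value with probability at least $\beta$, given the earlier attributes. Then $O_{\Delta,\beta,\gamma}(\log(2k/\delta))$ examples $(V,Y)$ suffice to output, with probability $1-\delta$, a classifier with optimal worst-case error over all $2^k$ subclasses.*

### 6.3 Extension: Features That Depend on Several Attributes

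The model in [1] also lets a feature's mean depend on earlier attributes. For a fixed task with common covariance, the spectral formula persists.

**Proposition 3.** *Fix finitely many distinct points $\theta_c$ with binary labels, scaled so that the closest oppositely labeled pairs are at distance $1$. Let $A$ be the adjacency matrix of those pairs. For subclasses $\mathcal N(\Delta\theta_c,I)$, the inherent hardness is $(\|A\|+o(1))\epsilon$ as $\Delta\to\infty$.*

## 7 Conclusion

At low noise, balanced training pays for the maximum degree of the graph of sensitive edges, while the best classifier pays for its top eigenvalue. Our dimension-free results assume one equally separated feature per attribute, and we make no claim about computational efficiency. It remains open whether $H(h)\ge H(\mathrm{AND}_{\deg h})$ holds exactly at every noise level.

## Appendix A: Derivations and Proofs

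### A.1 Proof of Proposition 1

Let $r_i=e^{-\Delta z_iV_i}$. The posterior weight of $z^B$ is proportional to $\pi(z^B)\prod_{i\in B}r_i$. For fixed $c>0$,
$$P_z(r_i>c)=Q\big(\tfrac\Delta2+\tfrac{\log c}\Delta\big)=(c^{-1/2}+o(1))\epsilon.\tag{3}$$

(a) Fix a small $\tau>0$. Except with probability $O_\tau(\epsilon^2)$, at most one $r_i$ exceeds $\tau$. If none does, $f_\pi$ is correct. If only $r_i$ does, the posterior puts mass $1-O(\tau)$ on $\{z,z^i\}$. Then $f_\pi$ is correct when this edge is insensitive. When it is sensitive, the decision changes at $r_i=(1+O(\tau))\pi(z)/\pi(z^i)$. Apply (3), sum over $i$, and let $\tau\to0$.

(b) Choose $z$ with $s$ sensitive edges. A posterior sample differs from $z$ in each coordinate independently, with probability $q_i=r_i/(1+r_i)$. Moreover $\mathbb E_zq_i\le\mathbb E_z\min(1,r_i)=2\epsilon$.

For sensitive $i$, let $W_i$ be the posterior probability of the label $h(z)$ given that coordinate $i$ is flipped. It is independent of $V_i$, and $\mathbb E_zW_i\le4s\epsilon$ by (1). The classifier errs if $r_i>1/(1-2\tau)$ and $W_i\le\tau$, because then $q_i(1-W_i)>1/2$.

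By (3) and Markov's inequality, each of these $s$ events has probability at least $(\sqrt{1-2\tau}-o(1))\epsilon$. Any two intersect with probability at most $\epsilon^2$. Apply Bonferroni's inequality and let $\tau\to0$. ∎

### A.2 Proof of Lemma 1

Fix $j$. We prove (a) by induction on $t=j-|D|$, the case $t=0$ being trivial. Let $t\ge1$, and let $\mathcal B$ be the family to be counted.

**An averaging inequality.** Put $\delta=1/(16s)$. Let $\xi$ contain each coordinate independently, with probability $1/2$ on $D$ and $\delta$ elsewhere. For $i\notin D$, define
$$m_i(\xi)=\sum_{B'\in\mathcal B:\ i\in B'}\delta^{-|(\xi\cap B')\setminus D|}.$$
Call $(B,i,T)$ *admissible* if $B\in\mathcal B$, $i\in B\setminus D$ and $T\subseteq B\setminus\{i\}$. Condition on $\xi\cap B=T$. Each coordinate of $B'\setminus B$ contributes an expected factor of at most $2$, so
$$\mathbb E[m_i\mid\xi\cap B=T]\le2^j\sum_{T'\subseteq T\setminus D}\delta^{-|T'|}\,\#\{B'\in\mathcal B:B'\supseteq D\cup\{i\}\cup T'\}.$$
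By induction, each count is $O_j(s^{t-1-|T'|})$. The expectation is therefore at most $Ks^{t-1}/4$ for some $K=K(j)$. Hence the event $G_i=\{m_i\le Ks^{t-1}\}$ has conditional probability at least $3/4$.

Now take any weights $a(u,i)\ge0$ with $\sum_ia(u,i)\le W$ for all $u$, and set
$$\omega_z(B,i,T)=\mathbb E\big[a(z^\xi,i)\mathbf 1_{G_i}\mid\xi\cap B=T\big].$$
Since $\Pr(\xi\cap B=T)\ge2^{-j}\delta^{|T\setminus D|}$,
$$\sum_{\text{admissible}}\omega_z(B,i,T)\le2^j\sum_{i\notin D}\mathbb E\big[a(z^\xi,i)\mathbf 1_{G_i}m_i\big]\le2^jKs^{t-1}W.\tag{4}$$

**Part (a).** Let $a(u,i)$ indicate that $\{u,u^i\}$ is sensitive, so that $W=s$. Each $B\in\mathcal B$ has an admissible triple for which $\{z^T,z^{T\cup\{i\}}\}$ is sensitive. By (1), both endpoints keep their labels under the noise outside $B$ with probability at least $3/4$. Hence $\omega_z(B,i,T)\ge1/2$. Then (4) gives $|\mathcal B|\le2^{j+1}Ks^t$, completing the induction.

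**Part (b).** Take $D=\emptyset$. Choose $w>0$ with $Aw\le\lambda w$, using a Perron vector on each component. Let $a(u,i)=w(u^i)/w(u)$ on sensitive edges and $a(u,i)=0$ otherwise, so that $W=\lambda$.

Let $x,y$ have different labels and lie in an essential subcube with direction set $B$, where $|B|=j$. A shortest path between them contains a sensitive edge $\{x^T,y^{T'}\}$ in some direction $i\notin T\cup T'$. Couple the expectations defining $\omega_x=\omega_x(B,i,T)$ and $\omega_y=\omega_y(B,i,T')$ by using the same noise outside $B$.

With probability at least $1/4$, the edge stays sensitive and the events $G_i$ for both $x$ and $y$ hold. The two values of $a$ are then reciprocal. Cauchy–Schwarz gives $\omega_x\omega_y\ge1/16$, so for every vector $v$,
$$2|v_xv_y|\le4(\omega_xv_x^2+\omega_yv_y^2).$$
Sum over all such pairs and subcubes. Each $(x,B)$ occurs with at most $2^j$ points $y$, so (4) gives $|v^\top M_jv|\le4^{j+1}K\lambda s^{j-1}\|v\|^2$. ∎

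### A.3 Proof of Lemma 2

Call a set $E$ *repairable* if $h(z^{E\setminus D})=h(z)$ for some $D\subseteq E$ with $|D|\le J$. Generate $E$ by giving each coordinate an independent rate-one exponential clock and running to time $-\log(1-\epsilon)\le2\epsilon$. Start a walk at $z$. When a clock rings, flip that coordinate, unless doing so would change the label. In that case put the coordinate in $D$ instead.

The walk ends at $z^{E\setminus D}$ with label $h(z)$. Additions to $D$ occur at rate at most $s$, so $|D|$ is dominated by a Poisson variable of mean $2s\epsilon$. Thus
$$\Pr(E\text{ is not repairable})\le(2s\epsilon)^{J+1}.\tag{5}$$

Whether $B$ is essential at $\hat z=z^E$ depends only on $E\setminus B$. We exclude two events.

1. *Some $B\subseteq E$ with $J<|B|\le2J$ is essential at $\hat z$.* The probability is at most $\sum_B\epsilon^{|B|}\Pr(B\text{ essential at }\hat z)$, which is $O_J((s\epsilon)^{J+1})$ by Lemma 1(a).

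2. *For some candidate $B\subseteq E$, the set $E\setminus B$ is not repairable.* The outcome $E$ is $(\epsilon/(1-\epsilon))^{|B|}$ times as likely as the outcome $E\setminus B$. So the probability is at most
$$\sum_{|B|\le J}(2\epsilon)^{|B|}\Pr(B\text{ essential at }\hat z,\ E\text{ not repairable}).$$
This is $O_J((s\epsilon)^{J+1})$ by Lemma 1(a) and (5).

Suppose neither event occurs, and let $B^*$ be a largest candidate contained in $E$. Take $F\subseteq E$ with $|F|\le J$. The active coordinates of the subcube through $\hat z$ with directions $B^*\cup F$ form an essential set containing $B^*$. Its size is at most $2J$, hence at most $J$, so it equals $B^*$. Therefore $h(\hat z^{B^*\cup F})$ does not depend on $F$. Taking $F$ to repair $E\setminus B^*$ shows that its value is $h(z)$. ∎

### A.4 Proof of Theorem 1(b)

We first record a two-point bound. If $p,q$ are identity-covariance Gaussian densities whose means are at distance $r$, then for $\alpha,\beta\ge0$,
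$$\int\min(\alpha p,\beta q)\le2\sqrt{\alpha\beta}\,Q(r/2).\tag{6}$$
For $\alpha\beta>0$, the left side equals $\sqrt{\alpha\beta}\int\sqrt{pq}\,e^{-|\log(\alpha/\beta)+\log(p/q)|/2}$. Under the normalized density $\sqrt{pq}$, the variable $\log(p/q)$ is a centered Gaussian. The last integral is therefore largest when $\alpha=\beta$, where it equals $2Q(r/2)$.

Assume $s\rho\le1$. Draw $z$ from $\pi$, and suppose $B^*$ satisfies (2). If DUEL errs, then $B^*$ fails to beat some candidate $B'$ with the wrong label. Put
$$U=B^*\cup B',\qquad u=\hat z^{U\cap E}.$$
By (2), $h(u)=h(z)$ and $S(B^*,B')\ge\sigma(u)$. So some $x=\hat z^{B'\cup F}$ with $F\subseteq B^*$ has the wrong label and satisfies $\sigma(x)\ge\sigma(u)$. The points $x$ and $u$ differ on all of $U\setminus E$. We have thus found a configuration in which:

- $U$ is essential at $u$, with $1\le|U|\le2J$;
- $x$ lies in this subcube, $h(x)\ne h(u)$, and $\sigma(x)\ge\sigma(u)$;
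- every coordinate of $U$ on which $x$ and $u$ agree was misread.

We take a union bound over configurations. Fix $U$ of size $j$. The random point $u$ equals $z$ on $U$ and $\hat z$ elsewhere. Its law is at most $(1-\epsilon)^{-j}\nu$, since $\hat z=u$ with conditional probability $(1-\epsilon)^j$. Given $u$, the features in $U$ have the same law as under $P_u$.

If $x$ and $u$ differ in $m$ coordinates, the comparison of $\sigma(x)$ with $\sigma(u)$ involves only those features. The other $j-m$ coordinates are independently all misread with probability $\epsilon^{j-m}$. The two orderings of a pair $\{u,x\}$ therefore contribute at most
$$(1-\epsilon)^{-j}\epsilon^{j-m}\int\min\big(\nu(u)p_u,\nu(x)p_x\big)\le(1-\epsilon)^{-j}\,2\sqrt{\nu(u)\nu(x)}\;\epsilon\rho^{j-1}.$$
Here we used (6), $\epsilon\le\rho$, and $Q(\sqrt m\,\Delta/2)\le\epsilon\rho^{m-1}$. The last holds because $Q(t)e^{t^2/2}$ is decreasing.

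Summing over pairs and subcubes produces $\sqrt\nu^{\top}M_j\sqrt\nu\le\|M_j\|$. By Lemmas 1 and 2, the average error of DUEL is at most
$$\sum_{j=1}^{2J}\frac{\epsilon\rho^{j-1}\|M_j\|}{(1-\epsilon)^j}+O_J\big((s\epsilon)^{J+1}\big)\le\lambda\epsilon\big(1+O_J(s\rho)\big)+O_J\big((s\epsilon)^{J+1}\big).$$
This holds for every $\pi$, so it bounds $H(h)$. If $s\epsilon\le\epsilon^\eta$, then $s\rho=O(\Delta\epsilon^\eta)\to0$. Choosing $J\ge2/\eta$ makes the last term $O_\eta(\epsilon^2)=o(\lambda\epsilon)$. ∎

### A.5 Proof of Lemma 3

Put $\kappa=\sqrt{2R}<1/2$. Let $g\in[0,1]$ be a function of independent variables $V_i$ with $\mathbb Eg\le R$, and let $g_i=\mathbb E[g\mid V_i]$. We claim that
$$\Sigma:=\sum_i\mathbb E(g_i-\kappa)_+\le R.\tag{7}$$
Retain each index independently with probability $t$. Let $N$ count the retained indices with $g_i>\kappa$, and put $m=\mathbb EN$. Since $gN\le g+\binom N2$, independence gives
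$$t\Sigma=\mathbb E[(g-\kappa)N]\le R+m^2/2-\kappa m.$$
If $m\ge\kappa$ at $t=1$, then $\Sigma>0$, and choosing $t$ with $m=\kappa$ gives the contradiction $t\Sigma\le0$. So $m<\kappa$ at $t=1$, and (7) follows.

Identify the classifier with its probability $f(V)$ of predicting $1$. Let $e=\{x,y\}$ be a sensitive edge in direction $i$, with $h(x)=0$. The other features have the same law at both endpoints, so we may define
$$f_e(V_i)=\mathbb E_x[f\mid V_i]=\mathbb E_y[f\mid V_i].$$
Let the edge test predict $1$ with probability $(f_e-\kappa)/(1-2\kappa)$, clipped to $[0,1]$. Its errors at $x$ and $y$ are at most
$$\frac{\mathbb E_x(f_e-\kappa)_+}{1-2\kappa}\qquad\text{and}\qquad\frac{\mathbb E_y(1-f_e-\kappa)_+}{1-2\kappa}.$$
Applying (7) to $f$ or $1-f$ at each vertex bounds every load by $\Lambda=R/(1-2\kappa)$. ∎

If $f$ depends only on $\hat z$, each edge test depends on a single sign. Its likelihood ratios are then at most $1/\epsilon$, so each of its errors is at least $\epsilon(1-\Lambda)$. Hence $\Lambda\ge s\epsilon(1-\Lambda)$, which proves the remark after Theorem 1.

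### A.6 Proofs of Theorem 1(a) and Theorem 2

**From loads to one edge.** Suppose edge tests have errors $\alpha_e,\beta_e$ at their two endpoints and loads at most $\Lambda$. For a nonnegative unit top eigenvector $w$ of $A$,
$$\lambda\min_e\sqrt{\alpha_e\beta_e}\le\sum_{e=\{x,y\}}2w_xw_y\sqrt{\alpha_e\beta_e}\le\sum_e(\alpha_ew_x^2+\beta_ew_y^2)\le\Lambda.\tag{8}$$

**From one edge to the separation.** Suppose a test has errors $\alpha,\beta\le b$ and $\alpha\beta\le bb'$, where $b,b'\in(0,1)$. Then
$$\Delta\ge Q^{-1}(b)+Q^{-1}(b').\tag{9}$$
To see this, write $\alpha=Q(u)$, $\beta=Q(u')$ and $b=Q(u_0)$, so that $u,u'\ge u_0$. The Neyman–Pearson lemma gives $u+u'\le\Delta$. By log-concavity of $Q$,
$$\alpha\beta\ge Q(u_0)Q(u+u'-u_0)\ge b\,Q(\Delta-u_0),$$
which implies (9).

**Theorem 2(a).** Let $L(\lambda)\in(0,1)$ be the unique solution of
$$Q^{-1}(L)+Q^{-1}(L/\lambda^2)=\Delta.$$
It increases with $\lambda$. Take the tests from Lemma 3, with load bound $\Lambda$. If $\Lambda<1$, then (8) and (9), with $b=\Lambda$ and $b'=\Lambda/\lambda^2$, give $\Lambda\ge L(\lambda)$. This is trivial if $\Lambda\ge1$. Letting $R\downarrow H(h)<1/8$ gives
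$$L(\lambda)\le\frac{H(h)}{1-\sqrt{8H(h)}}.\tag{10}$$

For $\mathrm{AND}_d$, put $L=L(\sqrt d)$ and predict $1$ when every feature exceeds a common threshold. Choose the threshold so that a positive attribute falls below it with probability $L/d$. A negative attribute then exceeds it with probability $L$. So $H(\mathrm{AND}_d)\le L(\sqrt d)\le L(\lambda)$ by Huang's theorem. Together with (10), this proves (a).

**Theorem 1(a).** Write $L=L(\lambda)=Q(\Delta/2-t)$ and $L/\lambda^2=Q(\Delta/2+t)$, with $t\ge0$. The Gaussian hazard rate $\mu=-(\log Q)'$ satisfies $\mu(u)\ge u$ and $\mu'(u)\le1$. Therefore
$$2\log\lambda=\int_{\Delta/2-t}^{\Delta/2+t}\mu\ \ge\ \Delta t,\qquad\frac{L^2}{\lambda^2}=Q(\tfrac\Delta2-t)\,Q(\tfrac\Delta2+t)\ \ge\ \epsilon^2e^{-t^2}.\tag{11}$$
Hence $L\ge\ell:=\lambda\epsilon\exp(-2(\log\lambda)^2/\Delta^2)$. Maximizing over $\lambda$ shows that $\ell\le\epsilon/\rho\le1/\Delta$. The claim is trivial if $\Delta\le8$ or $H\ge\ell$. Otherwise $H<1/\Delta<1/8$, and (10) gives $H\ge(1-\sqrt{8/\Delta})\ell$.

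The last sentence of Theorem 1 follows because $\log\lambda=o(\Delta)$ implies $s\le\lambda^2\le\epsilon^{-1/2}$ for large $\Delta$.

**Theorem 2(b).** The infimum defining $H$ is attained, by weak-\* compactness. Take an optimal $f$ and use the edge tests $\mathbf 1\{f_e>1/2\}$. At each vertex $z$, orthogonality gives
$$\sum_{e\ni z}\operatorname{Var}_z(f_e)\le\operatorname{Var}_z(f)\le1/4.$$
By Cantelli's inequality, the error of test $e$ at $z$ is at most $\operatorname{Var}_z(f_e)/(\operatorname{Var}_z(f_e)+\gamma^2)$. Every error is thus at most $b=1/(1+4\gamma^2)$, and every load is at most $1/(4\gamma^2)$. For large $\lambda$, (8) and (9) give
$$\Delta\ge Q^{-1}(b)+Q^{-1}\!\Big(\frac1{16b\gamma^4\lambda^2}\Big)\ge2\sqrt{\log\lambda}-C_\gamma.$$
Bounded $\lambda$ is covered by increasing $C_\gamma$, and Huang's theorem gives the bound in terms of $d$. The threshold classifier above proves the claim for $\mathrm{AND}_d$. ∎

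### A.7 Proofs from Section 6

**Proposition 2(a).** By (11), $t$ is bounded. Since $\mu(u)/u\to1$ and $\mu'(u)\to1$ as $u\to\infty$, both inequalities in (11) are asymptotic equalities. So $t\to2c$ and $L/(\lambda\epsilon)\to e^{-2c^2}$. Combine $H\le L$ with Theorem 1(a).

**Proposition 2(b).** Let $k=2^m-1$, and let $h$ indicate the Hamming code. The sensitive edges form disjoint stars, so $s=k$ and $\lambda=\sqrt k$. Choose $\Delta$ so that $\epsilon=2(\log k)/k$.

Let $\mathbb P_1$ be the law of $V$ for a uniform codeword, and $\mathbb P_0$ its law for a uniform subclass. With $T_i=\tanh(\Delta V_i/2)$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{S\text{ in the dual code}}\ \prod_{i\in S}T_i.$$
Under $\mathbb P_0$ the $T_i$ are independent and centered, with $\mathbb ET_i^2\le\mathbb E|T_i|=1-2\epsilon$. The dual code has $k$ nonzero words, each of weight $(k+1)/2$. Hence
$$\chi^2(\mathbb P_1\Vert\mathbb P_0)\le k(1-2\epsilon)^{(k+1)/2}\le1/k.$$
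An optimal classifier predicts $1$ with probability at least $1-H$ under $\mathbb P_1$, and at most $H+1/(k+1)$ under $\mathbb P_0$. So $H\to1/2$. ∎

**Corollary 1.** Theorem 2(b) bounds $\deg h$ by an integer $d=d(\Delta,\gamma)$. Write the labels as $\pm1$.

A nonzero multilinear polynomial of degree at most $d$ is nonzero at the random subclass $Z$ with probability at least $\beta^d$. This follows by induction, conditioning on the first attribute: either both restrictions are nonzero, or one vanishes and the other has smaller degree. So every Boolean $g\ne h$ of degree at most $d$ satisfies
$$\mathbb E[Yg(Z)]\le\mathbb E[Yh(Z)]-2\beta^d.$$

The Fourier coefficients of a Boolean function of degree at most $d$ are integer multiples of $2^{1-d}$. By Parseval's identity, their absolute values sum to at most $2^{d-1}$. It therefore suffices to estimate $\mathbb E[Y\prod_{i\in S}Z_i]$ to accuracy $(\beta/2)^d$ for all $|S|\le d$. The variable $(1-2\epsilon)^{-|S|}Y\prod_{i\in S}\hat z_i$ is a bounded unbiased estimate. Hoeffding's inequality and a union bound over at most $(k+1)^d$ sets give the stated sample size. Maximizing the estimated correlation recovers $h$, and we output a minimax classifier for it. ∎

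**Proposition 3.** For every prior $\pi$, (6) bounds the Bayes error by $\sqrt\pi^{\top}M\sqrt\pi$. Here $M_{cc'}=Q(\Delta\|\theta_c-\theta_{c'}\|/2)$ for opposite labels, and $M_{cc'}=0$ otherwise. Since $M/\epsilon\to A$, this gives the upper bound.

For the lower bound, let $\sqrt\pi$ be a nonnegative unit top eigenvector of $A$. Different closest opposite pairs have different midpoints, since otherwise some opposite pair would be closer. Surround the scaled midpoints by disjoint balls with radius proportional to $\Delta$. On the ball for $\{c,c'\}$, the Bayes error density is at least $\min(\pi_cp_c,\pi_{c'}p_{c'})$.

By (3), this function has total integral $(2+o(1))\sqrt{\pi_c\pi_{c'}}\,\epsilon$. It is bounded by $\sqrt{p_cp_{c'}}$, whose integral outside the ball is $\rho e^{-\Omega(\Delta^2)}=o(\epsilon)$. Summing over pairs gives $(\|A\|-o(1))\epsilon$. ∎
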